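# Convergence Rate of Block Normalized Steepest Descent with Uncorrelated Gaussian Data and One Dominant Eigenvalue

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The normalized LMS (NLMS) algorithm is steepest descent with the optimal step, run on statistics estimated from one data vector. We ask how fast the same algorithm converges when $m$ vectors are used. The data are independent and Gaussian, the desired response is noise-free, and one eigenvalue dominates, giving a large eigenvalue spread $\kappa$. We prove that the mean logarithmic decay rate of the weight error has order $\kappa^{-1/2}$ for $m=1$, order $\kappa^{-1}\log\kappa$ for $m=2$, and order $\sqrt m/\kappa$ for $3\le m\le\kappa$. Thus about $\kappa$ vectors per update are needed to regain the speed obtained with one. If the remaining eigenvalues are equal, the order for every $m\ge\kappa$ is $\kappa^{-1/2}/[1+\log\min(m/\kappa,\kappa)]$. For two weights, the limit as $m\to\infty$ is computed exactly.**

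## I. Introduction

The normalized least mean square (NLMS) algorithm is often preferred to the LMS for its speed. Tarrab and Feuer [1] derived it from steepest descent with the optimal step, which they called normalized steepest descent (NSD), by estimating the input statistics from a single data vector. They took the good behavior of the NSD as a reason to expect fast convergence of the NLMS, and confirmed the expectation for an input with one dominant eigenvalue.

This derivation invites a question. What happens if the statistics are estimated from $m$ vectors? The resulting algorithms join the NLMS ($m=1$) to the NSD ($m=\infty$), and one might expect the speed to change gradually along the way. We show that it does not. For the input model of [1] with a noise-free response, the rate collapses at $m=2$ and $m=3$, recovers when $m$ is comparable to the eigenvalue spread $\kappa$, and then falls again by a logarithmic factor.

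The exact and approximate NLMS analyses in [1]–[4] concern $m=1$, where the order $\kappa^{-1/2}$ is already implicit in [1, eq. (4.20)]. The block recursion is the optimum block adaptive algorithm of Mikhael and Wu [5]. The effect of block length has been analyzed for fixed gains [6]. Sampled line searches are known to converge linearly, with guaranteed rates of order at most $1/\kappa$ [7], and an idealized line search has been studied in a high-dimensional limit [8]. The NSD itself settles into a zigzag whose rate depends on the initial weights and can be as small as about $2/\kappa$ [9]. Deliberate randomization of the step can improve on this [10], [11], whereas here the only randomness is that of the data. We know of no earlier determination of the rate of the block algorithm as a function of $m$ and $\kappa$. Our treatment of long blocks borrows the phase diffusion idea used for products of random matrices in [12], [13].

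Section II defines the algorithm, and Section III proves convergence and collects the one-step estimates. Section IV contains the main result. Section V gives the exact limit for two weights, and Section VI concludes the paper. The longer calculations are in two appendices.

## II. The Block Normalized Steepest Descent Algorithm

At time $k$ a block of $m$ new pairs $(X_{k,i},d_{k,i})$ is measured, with $X_{k,i}\in\mathbb R^n$ and $n\ge2$. Put

$$S_k=\frac1m\sum_{i=1}^m X_{k,i}X_{k,i}^T,\qquad g_k=S_kW_k-\frac1m\sum_{i=1}^m d_{k,i}X_{k,i}.$$

Using these estimates in the NSD recursion [1, eq. (2.9)] gives

$$W_{k+1}=W_k-\alpha_kg_k,\qquad \alpha_k=\frac{g_k^Tg_k}{g_k^TS_kg_k}.\tag{2.1}$$

For $m=1$ this is the NLMS with unit gain. We make the following assumptions.

*Assumption 1:* The $X_{k,i}$ are independent zero-mean Gaussian vectors with covariance $R$.

*Assumption 2:* $d_{k,i}=X_{k,i}^TW^*$, and $W_0\ne W^*$ is deterministic.

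*Assumption 3:* After rotation and scaling, $R=\operatorname{diag}(\kappa,R_0)$, where $R_0$ is diagonal with smallest entry $1$ and largest entry at most $b<\kappa$.

The choice $R_0=I$ is Case 2 of [1]. The error $V_k=W_k-W^*$ satisfies $g_k=S_kV_k$. By the *rate* $\gamma$ we mean any limit point of

$$-\frac1k E\{\log|V_k|\}.\tag{2.2}$$

All results hold for every such limit point and every $W_0$.

Fix an ultrafilter along which (2.2) tends to $\gamma$, and let $\langle Y\rangle$ denote the limit along it of $k^{-1}\sum_{i<k}E\{Y_i\}$. For an event, the same notation denotes its frequency. Writing $v\to v'$ for a generic step and $\ell=\log(|v|/|v'|)$, we have

$$\gamma=\langle\ell\rangle,\qquad \langle h(v')-h(v)\rangle=0\quad\text{for bounded }h.\tag{2.3}$$

The positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, do not depend on $m$, $\kappa$, or the state $v$. They may depend on $n$ and $b$. Except in Section V, $\kappa$ is taken sufficiently large. The $L^p$ norm of a random variable is written $\|\cdot\|_p$.

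## III. Convergence of the Block Algorithm

Write $v=(x,w)$ with $x$ scalar, and define

$$s=\frac{\kappa|x|}{|w|},\qquad N=R^{-1/2}SR^{-1/2}-I,\qquad \delta=\|N\|,\qquad \zeta=\sqrt\kappa\,\delta,\qquad \sigma=\sqrt{\kappa/m}.$$

Let $\Lambda\ge B$ be the two largest eigenvalues of $S$, and put $\hat\kappa=\Lambda/B$. Let $f$ be the leading unit eigenvector and $\phi$ its angle with the first coordinate axis $e_1$. Finally, let $u$ and $u'$ be the tangents of the angles that $v$ and $v'$ make with the hyperplane $f^\perp$. We begin with five observations.

*Observation 1:* With $M_i=v^TS^iv$ we have $\alpha=M_2/M_3\ge1/\operatorname{tr}S$ and $M_2^2\le M_1M_3$. Hence $|v'|^2\le|v|^2-\alpha M_1$, and

$$2\ell\ge1-|v'|^2/|v|^2\ge\alpha\,v^TSv/|v|^2.\tag{3.1}$$

*Observation 2:* Steps of frequency at most $p\le1$ contribute at most $Cp\log(2m\kappa/p)$ to $\gamma$. This holds for every $\kappa>b$.

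To see this, take $|v|=1$ and a unit vector $a\perp v$. Then $|v'|\ge|a^TSv|/\sqrt{M_1\operatorname{tr}S}$. Given the products $X_i^Tv$, the variable $a^TSv$ is Gaussian with variance at least $M_1/m$. The event $\ell>t$ requires $|a^TSv|\le e^{-t/2}\sqrt{M_1/m}$ or $m\operatorname{tr}S\ge e^t$. Its probability is therefore at most $C\sqrt{m\kappa}\,e^{-t/2}$, and integration gives the claim.

*Observation 3:* The entries of $N$ are averages of $m$ independent centered variables with all moments finite, so $\|\zeta\|_p\le C_p\sigma$. If $\delta\le1/2$, then $\Lambda\asymp\kappa$ and $B\asymp1$, and the last $n-1$ rows of $Sf=\Lambda f$ give $\phi\lesssim\zeta/\kappa$.

*Observation 4:* If $2\le\hat\kappa<\infty$, then

$$u'\le\frac1{\hat\kappa^2u},\qquad \ell\le\tfrac12\log(1+u^2)+\log\Big(1+\frac2{\hat\kappa}+\frac2{\hat\kappa^3u^2}\Big).\tag{3.2}$$

Indeed, let $\bar v,\bar v'$ be the projections of $v,v'$ on $f^\perp$. Put $t=\Lambda|f^Tv|/|S\bar v|\ge\hat\kappa u$, and let $\lambda\le B$ be the Rayleigh quotient of $S$ at $S\bar v$. Then $\alpha=(1+t^2)/(\Lambda t^2+\lambda)$. The Rayleigh quotient at $\bar v$ is at most $\lambda$, so

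$$\frac{|f^Tv'|}{|f^Tv|}=\frac{\Lambda-\lambda}{\Lambda t^2+\lambda},\qquad \frac{|\bar v'|}{|\bar v|}\ge1-\alpha\lambda=\frac{(\Lambda-\lambda)t^2}{\Lambda t^2+\lambda}.$$

This proves (3.2). If $s\ge1$ and $\zeta\le c$, Observation 3 gives $1/u\lesssim\kappa/s+\zeta/\kappa$. Hence

$$s'\lesssim\kappa(u'+\phi)\lesssim1/s+\zeta\qquad(s\ge1,\ \zeta\le c).\tag{3.3}$$

*Observation 5:* For fixed $v$,

$$\Pr\{u\le t\mid\text{eigenvalues of }S\}\lesssim t\sqrt{1+m\Lambda}.\tag{3.4}$$

To prove this, rotate the whole block in a plane $\Pi$ containing $v$, and condition on its orbit. The rotation angle has density proportional to $\exp(-\frac m2\operatorname{tr}R^{-1}S)$. The exponent has second derivative $O(m\Lambda)$, so the density is $O(\sqrt{1+m\Lambda})$. Along the orbit, $f^Tv/|v|$ is a sinusoid whose amplitude is the length of the projection of $f$ on $\Pi$. Complete $v$ to an orthogonal basis. In at least one of the $n-1$ coordinate planes through $v$, this amplitude is at least $n^{-1/2}$. A union bound gives (3.4).

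More can be said when $R_0=I$ and $\Pi$ also contains $e_1$. Let $S_\Pi$ be the compression of $S$ to $\Pi$, and let $\psi$ be the angle between $v$ and any line of $\Pi$ that turns with the block. Then $\Psi(t)=\Pr\{\psi\le t,\ \|S_\Pi\|\le2\kappa\}$ satisfies

$$\Psi(t)/t\le e^{m\kappa t'^2}\,\Psi(t')/t',\qquad 0<t\le t'\le\pi/4.\tag{3.5}$$

Indeed, on an orbit with $\|S_\Pi\|\le2\kappa$, the density of $\psi$ is proportional to

$$\exp(\chi\cos2\psi_0\cos2\psi)\cosh(\chi\sin2\psi_0\sin2\psi)$$

for some $\psi_0$ and some $0\le\chi\le m\kappa/2$. Multiplied by $e^{2\chi\psi^2}$, this is nondecreasing on $[0,\pi/4]$.

Now put $A=S_{11}$ and $T=\operatorname{tr}S-A$. These are independent, and the moments of $T$ are bounded uniformly in $m$. Since $mA/\kappa$ is chi-square with $m$ degrees of freedom, the quantities $I_p=E\{(1+A)^{-p}\}$ satisfy

$$I_1\asymp\begin{cases}\kappa^{-1/2},&m=1\\ \kappa^{-1}\log\kappa,&m=2\\ \kappa^{-1},&m\ge3,\end{cases}\qquad I_{3/2}\lesssim\begin{cases}\kappa^{-1},&m=2\\ \kappa^{-3/2}\log\kappa,&m\ge3.\end{cases}\tag{3.6}$$

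*Proposition 3.1:* For every $m$, the algorithm converges in mean square and $\gamma\gtrsim I_1$. Moreover, let $z=\max(\sigma,\kappa^{-1/2})$. For every $L$ there are $m_0$ and $c_L>0$ such that

$$E\{\ell\mid v\}\ge c_L\,\kappa^{-1/2}/z\qquad\text{if }m\ge m_0\text{ and }s\le Lz.\tag{3.7}$$

*Proof:* By sign symmetry, $E\{S/\operatorname{tr}S\}$ is diagonal. Its first entry is at least $c$. The others are at least $cI_1$, since $\operatorname{tr}S\le(1+A)(1+T)$. The first assertion follows from (3.1).

For the second, the remainder of the first column of $S$ is $\sqrt{A/m}\,Z$, and the lower diagonal block is $S_0+ZZ^T/m$. Here $A$, $Z$, and $S_0$ are independent, $Z$ is $N(0,R_0)$, and $mS_0$ is Wishart with $m-1$ degrees of freedom. With $|w|=1$, the first entry of $g=Sv$ is

$$g^{(1)}=Ax+\sqrt{A/m}\,Z^Tw.$$

Condition on values with $|A/\kappa-1|\le1/4$ and $\|S_0-R_0\|\le1/4$. For large $m$ these have probability at least $1/2$. Then $g^{(1)}$ has mean $O(Lz)$ and standard deviation of order $\sigma$. For a suitable $C_L$, the event $\{|Z|\le C_L,\ |g^{(1)}|\le C_L\kappa^{-1/2}\}$ thus has probability at least $c_L\kappa^{-1/2}/z$.

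On this event $\delta\le1/2$ if $m\ge m_0$. Hence $|g|\ge1/2$ and $g^TSg\lesssim\kappa(g^{(1)})^2+|g|^2\lesssim|g|^2$. So $\alpha\gtrsim1$, and (3.1) gives $\ell\gtrsim1$. ∎

*Proposition 3.2:* Let $m\ge2$ and $D=\hat\kappa^{-1}+\phi^2+\log(1+\hat\kappa^{-3}u^{-2})$. If $\hat\kappa_{k-1},\hat\kappa_k\ge2$ and

$$\big(1+\hat\kappa_{k-1}^{-2}u_{k-1}^{-1}\big)(\phi_{k-1}+\phi_k)\le1/2,\tag{3.8}$$

then $\ell_k\lesssim D_{k-1}+D_k$.

*Proof:* We have $\arctan u_k\le\arctan u'_{k-1}+\phi_{k-1}+\phi_k$. By (3.8) and the addition formula for the tangent, $u_k\lesssim u'_{k-1}+\phi_{k-1}+\phi_k$. Now apply both parts of (3.2). ∎

## IV. Comparison of the Rates for Different Block Lengths

The following is our main result.

*Proposition 4.1:* Under Assumptions 1–3 there is $\kappa_0(n,b)$ such that, for $\kappa\ge\kappa_0$,

$$\gamma\asymp\begin{cases}\kappa^{-1/2},&m=1\\ \kappa^{-1}\log\kappa,&m=2\\ \sqrt m/\kappa,&3\le m\le\kappa.\end{cases}\tag{4.1}$$

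If $R_0=I$, then also

$$\gamma\asymp\frac{\kappa^{-1/2}}{1+\log\min(m/\kappa,\kappa)}\qquad\text{for all }m\ge\kappa.\tag{4.2}$$

The constants depend only on $n$ and $b$.

The proof is divided into two cases. The first allows any fixed $L$, with constants depending on $L$, and so also covers (4.2) for $\kappa\le m\le L\kappa$. The second determines how large $L$ must be.

### A. Case 1: $m\le L\kappa$

For bounded $m$, the lower bounds follow from Proposition 3.1 and (3.6). For large $m$, Observations 3 and 5 show that, from any state and with probability at least $1/2$,

$$\delta\le1/2,\qquad\zeta\lesssim\sigma,\qquad u\gtrsim(m\kappa)^{-1/2}.$$

Then (3.2) gives $s'\lesssim\kappa(u'+\phi)\lesssim1/\sigma+\sigma\lesssim\sigma$. Applying (3.7) to the next step yields $\gamma\gtrsim\kappa^{-1/2}/\sigma=\sqrt m/\kappa$.

We turn to the upper bounds. If $m=1$, then $V_k\perp X_{k-1}$, so $e^{-\ell_k}\ge|\cos\angle(X_{k-1},X_k)|$. For a fixed unit vector $a$, Gaussianity gives $E\log|a^TX|\ge\log|a^Te_1|+E\log|X^Te_1|$. Therefore

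$$E\{\ell_k\}\le E\{\log(1+T/A)\}\lesssim\kappa^{-1/2},\qquad k\ge1.$$

For $m\ge2$, let $\mathcal E=\{A\ge100(1+T)\}$. Since $\Lambda\ge A$ and $B\le T$, on $\mathcal E$ we have $\hat\kappa\ge100$ and

$$\sin^2\phi\le\frac{\Lambda-A}{\Lambda-B}\le\frac T{A-T}\le\frac1{99}.$$

Condition on eigenvalues with $\Lambda\ge2(1+B)$, a requirement that $\mathcal E$ implies. By (3.4),

$$E\log(1+\hat\kappa^{-3}u^{-2})\lesssim\frac{\sqrt m\,B^{3/2}}{\Lambda},\qquad \Pr\{u<\hat\kappa^{-2}\}\lesssim\frac{\sqrt m\,B^2}{\Lambda^{3/2}}.$$

It follows that $\langle D1_{\mathcal E}\rangle\lesssim\sqrt m\,I_1$.

Condition (3.8) holds when two successive blocks lie in $\mathcal E$ and $u_{k-1}\ge\hat\kappa_{k-1}^{-2}$. Since $\Pr\{\mathcal E^c\}\lesssim I_{3/2}$, the remaining steps have frequency $O(\sqrt m\,I_{3/2})$. Proposition 3.2 and Observation 2 give

$$\gamma\lesssim\sqrt m\,(I_1+I_{3/2}\log\kappa)\lesssim\sqrt m\,I_1.$$

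By (3.6), this is the required bound.

### B. Case 2: $m\ge L\kappa$ and $R_0=I$

Now $\sigma$ is small. We introduce a coordinate in which the direction of the error behaves almost like a reflected random walk. Define

$$\eta^2=\frac4\kappa+\frac{\sigma^2}2,\qquad r(\theta)=\sqrt{\cos^2\theta+\eta^2\sin^2\theta},\qquad F(\theta)=\int_0^\theta\frac{dt}{r(t)},$$

$$\theta=2\arctan(e^{-\sigma^2/2}s),\qquad \vartheta=\min(\theta,\pi-\theta),\qquad y=F(\vartheta).$$

Thus $y\in[0,K]$ and $\vartheta\asymp\min(y,1)$, where

$$K=F(\pi/2)\asymp\log(1/\eta)\asymp\log\min(m/\kappa,\kappa).$$

Put $\epsilon=1/\log\kappa$, so that $z^{-\epsilon}\le e$ for $z\ge1/\kappa$. We write $O(\sigma^\infty)$ for a quantity that is $O(\sigma^p)$ for every $p$. The event $\mathcal G=\{\zeta\le\sigma^{7/8}\}$ fails with probability $O(\sigma^\infty)$. Appendix II proves that, for $L$ and $\kappa$ large,

$$\langle y\le z\rangle\lesssim z^{1-\epsilon}/K\qquad(\sigma\le z\le1/2),\tag{4.3}$$

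$$\langle s\le C\eta\rangle\gtrsim\eta/K.\tag{4.4}$$

Since $\eta\asymp\max(\sigma,\kappa^{-1/2})$, (4.4) and (3.7) give $\gamma\gtrsim\kappa^{-1/2}/K$.

For the upper bound, take $\mathcal E=\{\delta\le m^{-1/3}\}$. Let $\Pi$ contain $e_1$ and $v$, and let $\psi$ be the angle between $v$ and the line $\Pi\cap f^\perp$. On $\mathcal E$ we have $\psi\lesssim u$. On $\mathcal G$, the inequality $\kappa\psi\le t\le c$ implies $y\lesssim t+\zeta$, and $\zeta$ is independent of $y$. Using (4.3) for $t\ge\sigma$, and then (3.5) with $t'=\sigma/\kappa$ for smaller $t$, we obtain

$$\langle\kappa u\le t,\ \mathcal E\rangle\lesssim t^{1-\epsilon}/K,\qquad 0<t\le c.\tag{4.5}$$

Integration gives $\langle D1_{\mathcal E}\rangle\lesssim\kappa^{-1}+\kappa^{-1/2}/K$.

Condition (3.8) holds when two successive blocks lie in $\mathcal E$ and $\hat\kappa_{k-1}^{-2}u_{k-1}^{-1}\le m^{1/4}$. By (4.5) and Observation 3, the remaining steps have frequency $O(\kappa^{-1}m^{-1/5})$. They contribute $O(1/\kappa)$ by Observation 2. Hence $\gamma\lesssim\kappa^{-1/2}/K$, which completes the proof of Proposition 4.1. ∎

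*Remark:* The two occurrences of the order $\kappa^{-1/2}$ have different causes. The NLMS takes a long step when the dominant component of the *data* happens to be small. This has probability of order $\kappa^{-m/2}$ for fixed $m$, so averaging removes the effect. With long blocks, a long step occurs when the dominant component of the *gradient* nearly cancels. The speed of the NLMS in this model is therefore not inherited from the NSD.

## V. The Limit of Long Blocks for Two Weights

Let $n=2$, fix any $\kappa>1$, and put $\rho=(\kappa-1)/(\kappa+1)$. In this section $\theta$ is twice the signed angle between $Rv$ and $e_2$. The NSD preserves $\theta$ modulo $\pi$, and each step lowers $\frac12\log v^TRv$ by

$$\ell_0(\theta)=\frac12\log\Big(1+\frac{1-\rho^2}{\rho^2\sin^2\theta}\Big).\tag{5.1}$$

Its rate can thus be any number from $\log(1/\rho)$ upward, depending on $W_0$. Sampling removes this dependence.

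*Proposition 5.1:* For $n=2$, every $\kappa>1$, and every $W_0\ne W^*$,

$$\lim_{m\to\infty}\gamma=\frac1{\mathbf K(\rho)}\int_0^{\pi/2}\frac{\ell_0(\theta)\,d\theta}{\sqrt{1-\rho^2\sin^2\theta}},\tag{5.2}$$

where $\mathbf K$ is the complete elliptic integral of the first kind with modulus $\rho$. As $\kappa\to\infty$, this limit is asymptotic to $2\pi/(\sqrt\kappa\log\kappa)$.

*Proof:* Use the exact recursion (I.1) of Appendix I with $\tilde R=R$. At fixed $\kappa$,

$$\omega_1=N_{22}-N_{11}+O(\delta^2),\qquad \omega_2=\sqrt a\,N_{12}+O(\delta^2),\qquad a=(\kappa+1)^2/\kappa.$$

Also $E\omega_2=E\omega_1\omega_2=0$ by symmetry, and $E\omega_1=\beta/m+O(m^{-3/2})$ for a constant $\beta$. Put $r^2=1-\rho^2\sin^2\theta$. For smooth $\pi$-periodic $h$, Taylor expansion gives

$$mE\{h(\theta')-h(\theta)\mid\theta\}=2a\,r\frac{d}{d\theta}\Big(r\frac{dh}{d\theta}\Big)-2\beta\sin\theta\,\frac{dh}{d\theta}+O(m^{-1/2}\|h\|_{C^3}).\tag{5.3}$$

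The term containing $\beta$ changes sign under $\theta\mapsto\theta+\pi$. Since $\theta'-\theta-\pi\to0$ in probability, uniformly in $\theta$, its average tends to zero. By (2.3), every weak limit of the averaged laws of $\theta$ modulo $\pi$ annihilates the first term. That term is a second derivative in the coordinate $\int d\theta/r$, so the limit has density proportional to $1/r$.

To control the singularity of $\ell_0$, take $h=(\sin^2\theta+t^2)^{1/2}$ with $m^{-1/10}\le t\le c$. Its first derivative is bounded. Its second derivative is at least $-C$ everywhere, and at least $c/t$ where $|\sin\theta|\le t$. Also $\|h\|_{C^3}=O(t^{-2})$. Hence (5.3) gives $\langle|\sin\theta|\le t\rangle=O(t)$.

By Observation 2, the steps with $|\sin\theta|\le m^{-1/10}$ or $\delta>m^{-1/3}$ are negligible. On the other steps, (5.1) applied to $S$ shows that $\frac12\log v^TRv$ falls by $\ell_0(\theta)+o(1)$. The frequency bound gives uniform integrability, and (5.2) follows.

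Finally,

$$\int_0^{\pi/2}\ell_0\,d\theta=\frac\pi2\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\sim\frac\pi{\sqrt\kappa}.$$

Since $1/r-1\le\sin^2\theta/r$, inserting the weight $1/r$ changes this integral by $O(\mathbf K(\rho)/\kappa)$. It remains to use $\mathbf K(\rho)\sim\frac12\log\kappa$. ∎

## VI. Conclusion

We have determined, up to constants, the rate of every algorithm between the NLMS and the NSD for the dominant-eigenvalue input of [1] with a noise-free response. The order $\kappa^{-1/2}$ per update is attained only for $m=1$ and for $m$ comparable to $\kappa$. Per data vector, the NLMS is faster than every other block length by a factor of order at least $\sqrt\kappa/\log\kappa$. However long the blocks, the sampling error keeps the rate above $c/(\sqrt\kappa\log\kappa)$, far from the worst-case rate of the NSD.

The upper bounds apply also to the mean-square rate, by Jensen's inequality. We do not claim matching mean-square lower bounds. Misadjustment, and long blocks with unequal small eigenvalues, remain to be studied.

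## Appendix I

We analyze one step in the setting of Section IV-B. Expectations are conditional on $v$. An orthogonal change of coordinates preserving $R$ puts $v$ in the first quadrant of $\Pi=\operatorname{span}(e_1,e_2)$. With $\tilde R=\operatorname{diag}(\kappa e^{-\sigma^2/2},I)$, the angle between $\tilde Rv$ and $e_2$ is $\theta/2$. A superscript $\circ$ marks the result of the planar step that uses $S_\Pi$ in place of $S$.

*Lemma I.1:* We have $y^\circ=\operatorname{dist}(y+\xi,2K\mathbb Z)$, where

$$E\xi=O(\sigma^2\eta),\qquad E\xi^2\asymp\sigma^2,\qquad\|\xi\|_p\le C_p\sigma.$$

*Proof:* The gradients $S_\Pi v$ and $S_\Pi v^\circ$ are orthogonal. Hence $\tilde Rv^\circ\perp\Sigma\tilde Rv$, where $\Sigma=\tilde R^{-1}S_\Pi^2\tilde R^{-1}$ on $\Pi$. Identify $e_2$ with $1$ and $e_1$ with $i$. Then $\Sigma$ acts as a positive multiple of $z\mapsto z+\omega\bar z$, and the doubled angle moves by $\pi+\Delta$, where

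$$\Delta=2\arg(1+\omega e^{-i\theta}),\qquad \omega=\omega_1+i\omega_2=\frac{\Sigma_{22}-\Sigma_{11}+2i\Sigma_{12}}{\operatorname{tr}\Sigma}.\tag{I.1}$$

So we may take $\xi=\pm[F(\theta+\Delta)-F(\theta)]$, with the sign determined by $\theta$. Explicitly,

$$\omega_1=\tanh\Big[\frac12\log\frac{(1+N_{22})^2+\kappa N_{12}^2}{(1+N_{11})^2+N_{12}^2/\kappa}-\frac{\sigma^2}2\Big].$$

Expanding on $\mathcal G$, and using $|\omega|\le1$ elsewhere, we get in every $L^p$

$$\omega_1=N_{22}-N_{11}+\tfrac12(\kappa N_{12}^2-\sigma^2)+O(\sigma^2\eta^2),\qquad \omega_2=\sqrt\kappa N_{12}+O(\sigma\eta^2).$$

The explicit part of $\omega_1$ has mean zero, $L^p$ norm $O(\sigma\eta)$, and variance $4/m+\frac12\sigma^4(1+3/m)=\sigma^2\eta^2(1+O(1/m))$. Sign symmetry gives $E\omega_2=E\omega_1\omega_2=0$.

Write $\omega e^{-i\theta}=U+iY$ and $\dot r=dr/d\theta$. Since $r\ge\max(\eta,|\cos\theta|)$, we have $\|Y\|_p\le C_p\sigma r$ and

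$$EY=O(\sigma^2\eta^2),\qquad EY^2=\sigma^2r^2(1+O(\eta)),\qquad EUY=-\sigma^2r\dot r+O(\sigma^2\eta r).$$

Also $|\dot r|\le1$ and $|F'''|\lesssim r^{-3}$. Except with probability $O(\sigma^\infty)$ we have $|\omega|\le1/2$ and $|Y|\le r/8$, and then

$$\pm\xi=\frac{2Y}r-\frac{2UY}r-\frac{2\dot rY^2}{r^2}+O\big((|Y|/r+|\omega|)^3\big).$$

The leading expectations of the two quadratic terms cancel. Since always $|\xi|\le2K\lesssim\log(1/\sigma)$, the lemma follows. ∎

Next we compare the true step with the planar one. Call a state *lower* if $\theta\le\pi/2$, *upper* otherwise, and *exceptional* if $s>\kappa/\sigma$.

Let $g^\perp$ be the component of $Sv$ orthogonal to $\Pi$. Conditioning on the planar data shows that $|g^\perp|=\Gamma\sqrt{v^TSv/m}$, where $\Gamma$ is independent of $S_\Pi$ and has the chi distribution with $n-2$ degrees of freedom. Let $\psi$ be the angle between $v$ and the eigenvector of the smaller eigenvalue of $S_\Pi$, and define

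$$J=\frac{\Gamma}{\sqrt m\,\kappa^2\psi}\,1_{\{\|S_\Pi\|\le2\kappa\}},\qquad H(t)=\langle J\ge t\rangle.$$

For $n=2$ we have $J=0$ and $y'=y^\circ$.

*Lemma I.2:* On $\mathcal G$ the following hold.

a) If $\vartheta\ge\eta$ and $\zeta\le c\vartheta$, then $|y'-y^\circ|\lesssim\zeta^2\kappa^{-1/2}$.

b) If $\vartheta\le c$ and $J\le c$, then $y'\lesssim\vartheta+\zeta+\sigma+J$.

c) If $J\ge\kappa^{-3/2}$, then $\theta\lesssim\zeta$ and $y^\circ\lesssim\zeta+\sigma^2$. If also $J\le1$, then $y'\gtrsim J$.

In addition, for nonexceptional states,

$$\|(y^\circ-y')_+\|_2\lesssim\frac{\sigma^2\kappa^{-1/8}}{\vartheta+\sigma}+\sigma^4.\tag{I.2}$$

Finally, for $\kappa^{-3/2}\le t'\le t/2\le1/2$,

$$tH(t)\le Ct'H(t')+O(\sigma^\infty).\tag{I.3}$$

*Proof:* Work on $\mathcal G$, and normalize $g^\circ=S_\Pi v$ to unit length. Let $q$ be the absolute sine of twice its angle with an eigenvector of $S_\Pi$. Since $S_\Pi\tilde R^{-1}=I+O(\zeta+\sigma^2)$ on $\Pi$,

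$$|q-\sin\vartheta|+|\vartheta^\circ-\vartheta|\lesssim\zeta+\sigma^2,\qquad|\tilde Rv|\asymp1,\qquad v^TSv\lesssim1.\tag{I.4}$$

Let $\nu=1/\alpha$ and $\nu^\circ=1/\alpha^\circ$. Diagonalizing $S_\Pi$ gives

$$|\tilde R(\nu^\circ v-g^\circ)|\asymp\kappa q,\qquad 1\le\nu^\circ v^TSv\lesssim1+\kappa q^2.$$

Furthermore $|g^\perp|\lesssim\delta\sqrt{v^TSv}$, and

$$|\nu-\nu^\circ|=\frac{|2(g^\perp)^TSg^\circ+(g^\perp)^T(S-\nu^\circ I)g^\perp|}{1+|g^\perp|^2}\lesssim\delta|g^\perp|\sqrt{\nu^\circ}+|g^\perp|^2\nu^\circ\lesssim\delta^2(1+\kappa q^2).$$

Now $\nu v'=(\nu^\circ v-g^\circ)+(\nu-\nu^\circ)v-g^\perp$. So $\tilde Rv'$ is proportional to $a_0+a_1+a_2$, where $a_0$ is the unit vector along $\tilde Rv^\circ$, $a_1\in\Pi$, $a_2\perp\Pi$, and

$$|a_1|\lesssim\delta^2\Big(1+\frac1{\kappa q}\Big),\qquad j:=|a_2|\asymp\frac{|g^\perp|}{\kappa q}\lesssim\frac\delta{\kappa q}.\tag{I.5}$$

In a lower state, $v^TSv\asymp1$ and $q\asymp\kappa\psi$. If also $\kappa q^2\le1$, then $|\nu-\nu^\circ|\lesssim\delta|g^\perp|$. Thus in every lower state

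$$j\asymp J,\qquad|a_1|\lesssim\delta^2+\delta j.\tag{I.6}$$

Suppose $a_1$ and $j$ are small. Adding $a_1$ moves $\vartheta^\circ$ to a value $\vartheta_1=\vartheta^\circ+O(|a_1|)$. If $a_0+a_1=(x_1,x_2)$, adding $a_2$ increases the angle with the first axis by at most $C|x_1|(\sqrt{x_2^2+j^2}-|x_2|)$. Hence $a_2$ changes $\vartheta_1$ by $O(\min(j,j^2/\vartheta_1))$. It can decrease $\vartheta_1$ only if $|x_2|\ge c$, and then only by $O(\vartheta_1j^2)$.

In a) we have $q\asymp\vartheta^\circ\asymp\vartheta\gtrsim\kappa^{-1/2}$. So $|\vartheta'-\vartheta^\circ|\lesssim\delta^2$, and $F'\le\sqrt\kappa$ gives the claim. Part b) follows from (I.4) and (I.6) for lower states, and from (3.3) for upper states.

In c), the bound $\Gamma\lesssim\sqrt m\,\delta$ gives $\psi\lesssim\zeta/\kappa$. Hence $\theta\lesssim\zeta$, and (I.4) bounds $y^\circ$. If $J\le1$, the first coordinate of $a_0+a_1+a_2$ has size of order one, and the remainder has length between $j$ and $C$. Thus $y'\gtrsim J$.

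For (I.2), put $z=\vartheta+\sigma$ and

$$\mathcal N=\mathcal G\cap\{\zeta\le\kappa^{1/4}z,\ q\ge cz/\kappa\}.$$

On $\mathcal N$, (I.5) shows that $a_1$ and $j$ are small and that $(\vartheta^\circ-\vartheta')_+\lesssim\zeta^2(1+\zeta/z)/(\kappa z)$. This event therefore contributes $O(\sigma^2\kappa^{-1/2}/z)$ to (I.2).

We claim that $\Pr\{\mathcal G\setminus\mathcal N\}\lesssim\kappa^{-1/2}(\sigma/z)^{12}$. Markov's inequality handles the condition on $\zeta$. In a nonexceptional upper state, that condition implies the one on $q$, because

$$q\ge c\min(1/s,1/\kappa)-C\zeta/\kappa^2,\qquad\min(1/s,1/\kappa)\gtrsim z/\kappa.$$

In a lower state, failure of the condition on $q$ has probability $O(z/(\kappa\sigma))$, by (3.4) applied to $S_\Pi$. It also has probability $O((\sigma/z)^{25})$, by (I.4). The geometric mean of these two bounds proves the claim.

Since $y^\circ\le y+|\xi|$, Hölder's inequality bounds the contribution of $\mathcal G\setminus\mathcal N$ by

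$$C(y+\sigma)\kappa^{-1/8}(\sigma/z)^3\lesssim\sigma^2\kappa^{-1/8}/z.$$

The contribution of $\mathcal G^c$ is $O(\sigma^\infty)$. This proves (I.2).

For (I.3), let $n\ge3$, $\tau=(\sqrt m\kappa^2t)^{-1}$, and $\tau'=(\sqrt m\kappa^2t')^{-1}$. Then $\Pr\{J\ge t\}=E\Psi(\tau\Gamma)$ and $m\kappa\tau'^2\le1$. Unless $\tau'\Gamma>\pi/2$, which has probability $O(\sigma^\infty)$, (3.5) gives

$$\Psi(\tau\Gamma)\le\frac{2t'}t\,e^{\Gamma^2/4}\,\Psi(\tau'\Gamma/2).$$

The density of $\Gamma$ is proportional to $x^{n-3}e^{-x^2/2}$. The substitution $x\mapsto2x$ yields $E\{e^{\Gamma^2/4}\Psi(\tau'\Gamma/2)\}\le2^{n-2}E\Psi(\tau'\Gamma)$, and (I.3) follows. ∎

## Appendix II

We prove (4.3) and (4.4) by applying (2.3) to three test functions. Each is specified by its derivative $\dot h\in[0,1]$ on $[0,K]$ and by $h(0)=0$, and is extended to be even and $2K$-periodic. Here $o(1)$ denotes a quantity that is arbitrarily small when $L$ and $\kappa$ are large. In particular, $\eta K=o(1)$ and $K\lesssim\log\kappa$.

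By Lemma I.1 and Taylor's formula,

$$Eh(y^\circ)-h(y)=O(\sigma^2\eta)+\int\ddot h(y+t)G(t)\,dt,\tag{II.1}$$

where $G(t)=E(\xi-t)_+$ for $t>0$ and $G(t)=E(t-\xi)_+$ for $t<0$. The moment bounds give $G(t)\le C_p\sigma(1+|t|/\sigma)^{-p}$. They also give $E|\xi|\gtrsim\sigma$ and $E\xi=o(\sigma)$, so $G(t)\gtrsim\sigma$ for $|t|\le c\sigma$.

### A. Proof of (4.3)

By (3.3), an exceptional state is followed, with probability at least $1/2$, by a nonexceptional state with $y\le C_1\sigma$. It suffices to treat $C_1\sigma\le z\le1/2$. Let $Q$ be the frequency of nonexceptional states with $y\le z$. Exceptional states then have frequency at most $2Q$.

Take $\dot h=y(y+z)^{\epsilon-1}$ on $[0,1]$, and let $\dot h$ decrease linearly to zero on $[1,K]$. For $y\le1/2$, the expression (II.1) is at least

$$c\sigma^2(\epsilon y+z)(y+z)^{\epsilon-2}-C\sigma^2/K.$$

On $[0,y^\circ]$ we have $\dot h\le(y+|\xi|)(y+z)^{\epsilon-1}$. In a nonexceptional state, (I.2) and the Cauchy–Schwarz inequality show that replacing $y^\circ$ by $y'$ loses at most

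$$C\sigma^2\kappa^{-1/8}(y+z)^{\epsilon-1}+C\sigma^4.$$

This loss is absorbed, since $\kappa^{-1/8}=o(\epsilon)$. For $y>1/2$, the same two estimates bound the total increment below by $-C\sigma^2/K$.

In an exceptional state, the increment is at least $-h(y)\ge-C\sigma^2\kappa^{-2}z^{\epsilon-1}$. Averaging gives

$$(c-C\kappa^{-2})\,z^{\epsilon-1}Q\le C/K,$$

which proves (4.3).

### B. Proof of (4.4)

Define

$$\Omega=\langle(1+\vartheta/\eta)^{-3}\rangle,\qquad H_*=\sup_{\kappa^{-1/2}\le t\le1}tH(t).$$

We first show that

$$\sigma^2/K\lesssim\sigma^2\Omega/\eta+KH_*.\tag{II.2}$$

Take $\dot h=(1-y/K)\min\{(y/\eta-M)_+,1\}$, with $M$ a large constant. On $[0,K]$ we have $\ddot h\le-1/K+(2/\eta)1_{\{y\le(M+1)\eta\}}$. The average of (II.1) is thus at most $-c\sigma^2/K+C\sigma^2\Omega/\eta$.

It remains to bound $h(y')-h(y^\circ)$. The event $\mathcal G^c$ and the steps covered by Lemma I.2a) contribute $o(\sigma^2/K)$. On the other steps $\vartheta\lesssim\eta+\zeta$. For $M$ large, Lemma I.2b) then gives

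$$h(y')\lesssim\zeta1_{\{\zeta\ge c(\eta+\vartheta)\}}+J1_{\{\eta<J\le c\}}+K1_{\{J>c\}}.$$

The first term has expectation $O(\sigma^4/(\eta+\vartheta)^3)$, and hence average $O(\sigma^2\Omega/\eta)$. The other two have average $O(KH_*)$. This proves (II.2).

Next we show that

$$KH_*\le C\sigma^2\Omega/\eta+o(\sigma^2/K).\tag{II.3}$$

Suppose first that $\sigma\ge1/\kappa$. Lemma I.2c) and (4.3) give $H(\kappa^{-3/2})\lesssim\sigma/K$. By (I.3),

$$KH_*\lesssim\kappa^{-3/2}\sigma+O(\sigma^\infty)=o(\sigma^2/K).$$

Suppose now that $\sigma<1/\kappa$, so that $\eta\asymp\kappa^{-1/2}$ and $K\asymp\log\kappa$. Take $\dot h=\min\{\kappa y,\,1,\,(2-y/\eta)_+\}$. In exceptional states the increment is at least $-h(y)\ge-C\sigma^2/\kappa$. In the other states, (II.1) is at least

$$-C\sigma^2\eta-C(\sigma^2/\eta)(1+\vartheta/\eta)^{-3},$$

and (I.2) gives

$$E\big(h(y^\circ)-h(y')\big)_+\lesssim\frac{\sigma^2\kappa^{-1/8}}{\vartheta+1/\kappa}+\sigma^4.$$

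By (4.3), $\langle(\vartheta+1/\kappa)^{-1}\rangle\lesssim\log\kappa$, so this loss averages to $o(\sigma^2/K)$.

On $\mathcal G\cap\{\kappa^{-3/4}\le J\le1\}$, Lemma I.2c) shows that the state is nonexceptional, $y^\circ\lesssim\kappa^{-7/8}$, and $y'\gtrsim J$. These steps gain $h(y')-h(y^\circ)\gtrsim\min(J,\eta)$. By (I.3), their average gain is at least

$$c\int_{\kappa^{-3/4}}^{\kappa^{-1/2}/2}\big[H(t)-H(1)\big]\,dt-O(\sigma^\infty)\ge cH_*\log\kappa-O(\sigma^\infty).$$

Gains and losses balance by (2.3), which proves (II.3).

Together, (II.2) and (II.3) give $\Omega\gtrsim\eta/K$. Summing (4.3) over dyadic intervals shows that the states with $\vartheta>M'\eta$ contribute at most $C\eta/(KM'^2)+C\eta^3$ to $\Omega$. For a large constant $M'$ we conclude that $\langle\vartheta\le M'\eta\rangle\gtrsim\eta/K$.

A lower state of this kind has $s\lesssim\eta$. By (3.3), an upper state of this kind is followed by one with $s\lesssim\eta$ with probability at least $1/2$. This proves (4.4). ∎
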